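\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\bD}{\boldsymbol{\varDelta}}
\newcommand{\D}{\varDelta}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title[The Worst-Case Property of Uniform Radial Sampling]{A Short Proof of the Worst-Case Property of Uniform Radial Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short proof of a theorem of Chen, Zhou and Aravena on probabilistic robustness. The theorem concerns finite-dimensional, radially symmetrical uncertainty whose size has a non-increasing density. It states that the worst-case probability of meeting a measurable requirement is determined by uniformly distributed sizes, and that this probability is at least the bound obtained by uniform sampling from balls. We prove the first assertion by slicing the density horizontally, and the second by comparing one uniform random variable with the largest of $n$, where $n$ is the dimension. The same comparison yields both integral transforms between the two robustness functions, without the piecewise continuity assumed in the original work.
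\end{abstract}

\maketitle

\section{Introduction}

\emph{Probabilistic robustness analysis} asks how likely an uncertain system is to meet its specifications. The distribution of the uncertainty is seldom known, so a useful answer must hold for a whole family of distributions. It should also be computable by sampling from a few simple members of that family.

Results of this kind were obtained by Barmish and Lagoa \cite{BL} and by Barmish, Lagoa and Tempo \cite{BLT}. The \emph{robustness function} of \cite{BLT} is based on uniform sampling from balls. In high dimensions such samples crowd near the boundary, which led Chen, Zhou and Aravena \cite{CZA} to make the \emph{radius} uniform instead. Their main theorem \cite[Theorem 1]{CZA} identifies the resulting robustness function as an exact worst case and shows that it is never smaller than that of \cite{BLT}. A companion result \cite[Theorem 2]{CZA} converts the success probabilities of the two sampling schemes into each other. We shall prove both results from the definitions.

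Our notation follows \cite{CZA}. The uncertainty $\bD$ is a random vector in $\mathbb{R}^n$, with a complex entry counted as two real ones. Its size is given by a nonnegative Borel function $\|\cdot\|$ such that $\|\rho\D\|=\rho\|\D\|$ for $\rho>0$. This function need not be a norm. We write $\B_r=\{\D:\|\D\|\le r\}$, $\B=\B_1$ and $\partial\B=\{\D:\|\D\|=1\}$. Lebesgue measure is denoted by $\vol$, and we assume $0<\vol(\B)<\infty$, so that uniform sampling from $\B$ is meaningful. A robustness requirement is described by a Borel function $\I:\mathbb{R}^n\to\{0,1\}$, equal to $1$ where the requirement is met. These conventions apply to every statement below.

\subsection{Relation to Earlier Proofs}

The only earlier proof of the main theorem known to us is that of \cite[Appendix A]{CZA}. It has eleven lemmas. For the worst-case formula, it discretizes the density, solves a linear program with an extreme point lemma of \cite{BL}, and passes to the limit. It assumes along the way that the success probability on spheres is piecewise continuous in the radius, and it leaves the approximation by step densities unproved. For the comparison of robustness functions, it embeds the family of densities in a larger one and quotes the worst-case theorem of \cite{BLT}. The transforms are proved separately, with six more lemmas and four cases according to the location of discontinuities.

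Our proof needs no discretization, no second family of densities, and no result of \cite{BL}, \cite{BLT} or \cite{CZA}. Once size and direction are seen to be independent, the worst-case formula takes one interchange of integrals. The comparison and the transforms come from the single identity (\ref{key}), which involves a product of two independent scalars. \emph{Conditioning on one factor gives the comparison and the first transform. Conditioning on the other gives the inverse transform.}

The ingredients are classical. Slicing a monotone density is the idea behind Khintchine's representation of unimodal distributions as mixtures of uniform ones \cite{Kh}. That representation was extended to random vectors by Olshen and Savage \cite{OS}, and it is a standard tool for worst-case probability bounds (see, e.g., \cite{Po,VGK}). We carry out the slicing directly and do not invoke the representation. Part (i) of Lemma \ref{max} is the familiar polar description of a uniform point in a ball. Part (ii) becomes, on taking logarithms, the decomposition of an exponential variable used by Gaver and Lewis \cite{GL}. Our contribution is to derive the theorems of \cite{CZA} from these facts.

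Section 2 recalls the uncertainty model. Section 3 states the main theorem, and Section 4 states the transforms together with a reverse comparison. Examples follow in Section 5. All proofs are in the appendices, and Appendix A alone contains the whole proof of the main theorem.

\section{The Uncertainty Model}

In this section we recall the definitions of \cite{CZA}.

\subsection{Radial Symmetry}

For a Borel set $S\subseteq\partial\B$, let $C_S=\{tu:0<t\le1,\ u\in S\}$. In \cite{CZA}, $\area(rS)$ is the limit, as $\varepsilon_1,\varepsilon_2\downarrow0$, of the volume of the shell $\{tu: r-\varepsilon_1\le t\le r+\varepsilon_2,\ u\in S\}$ divided by $\varepsilon_1+\varepsilon_2$. By scaling, the shell has volume $[(r+\varepsilon_2)^n-(r-\varepsilon_1)^n]\vol(C_S)$, so $\area(rS)=nr^{n-1}\vol(C_S)$. The set $\{\D:\|\D\|=0\}$ is null, since it lies in every $\B_r$. Thus, for all $r>0$,
\[
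\frac{\area(rS)}{\area(r\,\partial\B)}=\frac{\vol(C_S)}{\vol(\B)}\stackrel{\mathrm{def}}{=}\sigma(S).
\]
The probability measure $\sigma$ is the \emph{uniform distribution} on $\partial\B$.

Suppose that $\|\bD\|$ has a density $f$ on $(0,\infty)$. The uncertainty is \emph{radially symmetrical} if
\begin{equation}\label{sym}
\lim_{\varepsilon_1,\varepsilon_2\downarrow0}\Pr\left\{\frac{\bD}{\|\bD\|}\in S\;\middle|\; r-\varepsilon_1\le\|\bD\|\le r+\varepsilon_2\right\}=\sigma(S)
\end{equation}
for every Borel set $S\subseteq\partial\B$ and every $r>0$ at which $f$ is continuous and positive. The family $\sF$ consists of the densities $f_{\bD}$ on $\mathbb{R}^n$ for which $\bD$ is radially symmetrical and $f$ is non-increasing. Here $f$ may be unbounded and may have infinitely many jumps.

We ask for $f(r)>0$ only so that the conditional probability is defined. By Lemma \ref{ind}, members of $\sF$ satisfy (\ref{sym}) wherever it makes sense, so this convention does not affect the family.

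\subsection{Two Robustness Functions}

Let $U$ have distribution $\sigma$, and let $V$ be uniform on $(0,1)$ and independent of $U$. Let $\bD^{\mathrm u}_r$ be uniform on $\B_r$. The success probabilities under radial sampling and under sampling from a ball are
\[
\sP(r)=\Pr\{\I(rVU)=1\},\qquad \bP(r)=\Pr\{\I(\bD^{\mathrm u}_r)=1\}.
\]
The robustness functions of \cite{CZA} and \cite{BLT} are, respectively,
\[
\underline{\sP}(\gamma)=\inf_{0<r\le\gamma}\sP(r),\qquad
\underline{\bP}(\gamma)=\inf_{0<r\le\gamma}\bP(r).
\]

\section{The Worst-Case Property}

The main theorem of \cite{CZA} says that $\underline{\sP}(\gamma)$ is the best guarantee valid for all of $\sF$, and that it is no more conservative than $\underline{\bP}(\gamma)$.

\begin{theorem}[Chen, Zhou and Aravena]\label{main}
For every Borel requirement $\I$ and every $\gamma>0$,
\[
\inf_{f_{\bD}\in\sF}\Pr\{\I(\bD)=1\mid\|\bD\|\le\gamma\}=\underline{\sP}(\gamma)\ge\underline{\bP}(\gamma).
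\]
\end{theorem}

The proof is given in Appendix A. Both halves rest on the fact that an average is at least the infimum of the values being averaged. The conditional probability on the left is an average of values of $\sP$ on $(0,\gamma]$, and each of those is an average of values of $\bP$ on $(0,\gamma]$.

All the distributions in the theorem have densities on $\mathbb{R}^n$ (for $rVU$ this is checked in the proof). Changing $\I$ on a null set therefore changes nothing, and this theorem and the next two extend at once to Lebesgue measurable requirements.

\section{Relations Between the Robustness Functions}

In this section we record two further results that follow from the proof of Theorem \ref{main}.

\subsection{The Transform Pair}

The following formulas are those of \cite[Theorem 2]{CZA}. They were stated there under the hypothesis that
\[
\phi(\rho)=\Pr\{\I(\rho U)=1\}
\]
is piecewise continuous. That hypothesis is unnecessary.

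\begin{theorem}\label{trans}
For every Borel requirement $\I$ and every $r>0$,
\begin{align}
\sP(r)&=\frac{\bP(r)}{n}+\frac{n-1}{n}\int_0^1\bP(r\rho)\,d\rho,\label{forward}\\
\bP(r)&=n\,\sP(r)-n(n-1)\int_0^1\sP(r\rho)\,\rho^{n-1}\,d\rho.\label{inverse}
\end{align}
\end{theorem}

The proof is given in Appendix B.

\subsection{A Reverse Comparison}

It is natural to ask how far apart the two robustness functions can be.

\begin{theorem}\label{reverse}
For every Borel requirement $\I$ and every $\gamma>0$,
\[
\underline{\sP}(\gamma)^n\le\underline{\bP}(\gamma)\le\underline{\sP}(\gamma).
\]
\end{theorem}

This is also proved in Appendix B. In particular, the risk $1-\underline{\bP}(\gamma)$ is at most $n$ times the risk $1-\underline{\sP}(\gamma)$.

\section{Examples}

We first show that both bounds of Theorem \ref{reverse} are attained in every dimension. Suppose that the requirement is met exactly on $\B_a$, where $0<a<\gamma$. Then $\sP(r)=\min(1,a/r)$ and $\bP(r)=\min(1,a/r)^n$. Hence $\underline{\sP}(\gamma)=a/\gamma$ and $\underline{\bP}(\gamma)=(a/\gamma)^n$, and the lower bound is an equality. Suppose instead that the requirement is met exactly on the cone $\{tu:t>0,\ u\in S\}$. Then $\sP(r)=\bP(r)=\sigma(S)$ for all $r$, and the upper bound is an equality.

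Next, take a Borel set $E\subset(0,\infty)$ such that both $E$ and its complement have positive measure in every subinterval. Let the requirement be $\|\D\|\in E$. Then $\phi$ is the indicator of $E$, which is discontinuous everywhere, even after modification on a null set. The continuity hypothesis used in the proofs of \cite{CZA} fails, while the proofs below apply unchanged.

\section{Conclusion}

For finite-dimensional uncertainty and measurable requirements, the worst-case property of uniform radial sampling follows from slicing a monotone density. Its comparison with sampling from balls, and the transforms in both directions, follow from one identity for the maximum of $n$ uniform variables. We have not revisited the sample reuse algorithms of \cite{CZA} or their complexity bounds.

\appendix

\section{Proof of Theorem \ref{main}}

The first lemma puts the definition (\ref{sym}) in integrated form.

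\begin{lemma}\label{ind}
If $f_{\bD}\in\sF$, then $\bD/\|\bD\|$ has distribution $\sigma$ and is independent of $\|\bD\|$.
\end{lemma}

\begin{proof}
Fix a Borel set $S\subseteq\partial\B$, and put
\[
F(r)=\int_0^rf(\rho)\,d\rho,\qquad F_S(r)=\Pr\{\bD/\|\bD\|\in S,\ \|\bD\|\le r\}.
\]
The increments of $F_S$ lie between $0$ and those of $F$, so $F_S$ is absolutely continuous. Hence, at almost every $r$, the function $F_S$ is differentiable and the monotone function $f$ is continuous. At such a point $F'(r)=f(r)$ and $F_S'(r)=\sigma(S)f(r)$. Indeed, if $f(r)>0$, then (\ref{sym}) says that the ratio of the increments of $F_S$ and $F$ tends to $\sigma(S)$. If $f(r)=0$, then $0\le F_S'(r)\le F'(r)=0$. Integrating from $0$ gives $F_S=\sigma(S)F$, which is the assertion.
\end{proof}

Let $V_1,\dots,V_n$ be uniform on $(0,1)$, with $U,V,V_1,\dots,V_n$ independent. Put $M=\max(V_1,\dots,V_n)$, so that $\Pr\{M\le t\}=t^n$ for $0\le t\le1$.

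\begin{lemma}\label{max}
{\rm (i)} For every $r>0$, the vector $rMU$ is uniform on $\B_r$.

{\rm (ii)} The distribution of $V$ is the mixture of the distributions of $M$ and $MV$ with weights $\frac1n$ and $\frac{n-1}{n}$.
\end{lemma}

\begin{proof}
(i) For $0<t\le1$, a uniform point of $\B_r$ has size at most $rt$ and direction in $S$ with probability $\vol(rtC_S)/\vol(r\B)=t^n\sigma(S)$. So its size and direction are jointly distributed as $(rM,U)$.

(ii) By symmetry, the index at which the maximum occurs is uniform on $\{1,\dots,n\}$ and independent of $M$. If this index is $1$, then $V_1=M$. Given any other index and the value of $M$, the variable $V_1$ is uniform on $(0,M)$. Thus $V_1$, and hence $V$, has the stated distribution.
\end{proof}

We can now prove the theorem, beginning with the inequality. By Lemma \ref{max},
\begin{equation}\label{key}
\sP(r)=\frac1n\,\bP(r)+\frac{n-1}{n}\,\Pr\{\I(rMVU)=1\}.
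\end{equation}
Given $V$, the vector $rMVU$ is uniform on $\B_{rV}$, so the last probability equals $\E[\bP(rV)]$. Therefore $\sP(r)\ge\underline{\bP}(\gamma)$ for $0<r\le\gamma$, that is, $\underline{\sP}(\gamma)\ge\underline{\bP}(\gamma)$.

For the equality, put $c=\underline{\sP}(\gamma)$. By Fubini's theorem, $\phi(\rho)=\Pr\{\I(\rho U)=1\}$ is measurable, and
\[
\int_0^r\phi(\rho)\,d\rho=r\,\sP(r)\ge cr,\qquad 0<r\le\gamma.
\]
Let $f_{\bD}\in\sF$. Since $f$ is non-increasing, for each $t>0$ the set $\{\rho\in(0,\gamma]:f(\rho)>t\}$ is an interval from $0$ to some $\ell(t)\le\gamma$, where $\ell(t)=0$ if the set is empty. By Lemma \ref{ind} and Fubini's theorem,
\begin{align*}
\Pr\{\I(\bD)=1,\ \|\bD\|\le\gamma\}
&=\int_0^\gamma\phi(\rho)f(\rho)\,d\rho
=\int_0^\infty\!\!\int_0^{\ell(t)}\phi(\rho)\,d\rho\,dt\\
&\ge c\int_0^\infty\ell(t)\,dt
=c\int_0^\gamma f(\rho)\,d\rho.
\end{align*}
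The last integral is $\Pr\{\|\bD\|\le\gamma\}$, which is positive because $f$ is a non-increasing probability density. So the infimum in the theorem is at least $c$.

Conversely, let $0<r\le\gamma$ and take $\bD=rVU$. By Lemma \ref{max}, its distribution is a mixture of uniform distributions on balls, so it has a density. Its size is uniform on $(0,r)$ and independent of its direction $U$, so this density belongs to $\sF$. Since $\|\bD\|\le\gamma$, its conditional success probability is $\sP(r)$. Hence the infimum is at most $\inf_{0<r\le\gamma}\sP(r)=c$. \qed

\section{Proofs of Theorems \ref{trans} and \ref{reverse}}

\subsection{Proof of Theorem \ref{trans}}

We evaluate the last probability in (\ref{key}) in two ways. Conditioning on $V$ gives $\E[\bP(rV)]$, as above. Conditioning on $M$ gives $\E[\sP(rM)]$, by the definition of $\sP$. Since $M$ has density $n\rho^{n-1}$ on $(0,1)$,
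\[
\Pr\{\I(rMVU)=1\}=\int_0^1\bP(r\rho)\,d\rho=n\int_0^1\sP(r\rho)\,\rho^{n-1}\,d\rho.
\]
With the first expression, (\ref{key}) becomes (\ref{forward}). With the second, it rearranges to (\ref{inverse}). \qed

\subsection{Proof of Theorem \ref{reverse}}

The upper bound is part of Theorem \ref{main}. For the lower bound, fix $r>0$ and let $p(u)=\Pr\{\I(rVu)=1\}$ for $u\in\partial\B$. The vector $rMU$ is one of $rV_1U,\dots,rV_nU$, and these are independent given $U$. By Lemma \ref{max}(i) and Jensen's inequality,
\[
\bP(r)\ge\Pr\{\I(rV_iU)=1\text{ for all }i\}=\E[p(U)^n]\ge(\E[p(U)])^n=\sP(r)^n.
\]
Taking the infimum over $0<r\le\gamma$ gives the result. \qed

\begin{thebibliography}{9}

\bibitem{BL} B. R. BARMISH AND C. M. LAGOA, ``The uniform distribution: a rigorous justification for its use in robustness analysis,'' {\it Mathematics of Control, Signals and Systems}, vol. 10, pp. 203--222, 1997.

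\bibitem{BLT} B. R. BARMISH, C. M. LAGOA, AND R. TEMPO, ``Radially truncated uniform distributions for probabilistic robustness of control systems,'' {\it Proceedings of the American Control Conference}, pp. 853--857, 1997.

\bibitem{CZA} X. CHEN, K. ZHOU, AND J. L. ARAVENA, ``A statistical theory for the analysis of uncertain systems,'' arXiv:0707.0823, 2007.

\bibitem{GL} D. P. GAVER AND P. A. W. LEWIS, ``First-order autoregressive gamma sequences and point processes,'' {\it Advances in Applied Probability}, vol. 12, pp. 727--745, 1980.

\bibitem{Kh} A. YA. KHINTCHINE, ``On unimodal distributions'' (in Russian), {\it Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.}, vol. 2, pp. 1--7, 1938.

\bibitem{OS} R. A. OLSHEN AND L. J. SAVAGE, ``A generalized unimodality,'' {\it Journal of Applied Probability}, vol. 7, pp. 21--34, 1970.

\bibitem{Po} I. POPESCU, ``A semidefinite programming approach to optimal-moment bounds for convex classes of distributions,'' {\it Mathematics of Operations Research}, vol. 30, pp. 632--657, 2005.

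\bibitem{VGK} B. P. G. VAN PARYS, P. J. GOULART, AND D. KUHN, ``Generalized Gauss inequalities via semidefinite programming,'' {\it Mathematical Programming}, vol. 156, pp. 271--302, 2016.

\end{thebibliography}

\end{document}
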